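# A sample size linear in the dimension suffices in functional linear models with strictly stationary circular data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the functional linear model with a periodic regressor and ask how many Fourier coefficients of the slope can be fitted from $n$ curves. We assume that the regressor is strictly stationary and that its normalized Fourier coefficients have uniformly bounded fourth moments; their dependence is otherwise arbitrary. We prove a power-law bound on the number of small eigenvalues of the Gram matrix, valid for dimensions $D$ up to a constant multiple of $n$. In this range, outside an event of exponentially small probability, the variance term of least squares is at most $(1+C\sqrt{D/n})\sigma^2D/n$. When the noise has six moments and known variance, and a bound on the fourth moments is known, we construct an estimator satisfying an oracle inequality over all these dimensions, again outside such an event. These statements fail under second-order stationarity alone, for which about $D\ln D$ curves can be necessary.

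**Keywords.** Functional linear model, circular data, prediction error, oracle inequality, Gram matrix.

**MSC2020:** 62R10 - 62G05 - 60B20 - 60G10

## 1 Introduction

In the functional linear model, a real response is related to a random curve by

$$Y=\int_0^1\beta(t)X(t)\,dt+\varepsilon, \tag{1}$$

where $\varepsilon$ is centred, has variance $\sigma^2$ and is independent of $X$. One observes $n$ independent copies $(X_i,Y_i)$. When $X$ is periodic and stationary, the Fourier basis diagonalizes its covariance, and it is natural to fit the first $D$ Fourier coefficients of $\beta$.

Comte and Johannes (2010) selected $D$ from the data for weighted $\mathbf L^2$ risks. Brunel and Roche (2015) did so for the prediction error, by penalized least squares. Their oracle inequality covers dimensions up to order $\sqrt{n/\ln^3n}$, whereas their implementation increases the dimension until the Gram matrix is nearly singular. Related work treats unknown eigenfunctions (Comte and Johannes, 2012; Brunel, Mas and Roche, 2016) and noisy discretized curves (Sphabmixay, 2026). Our question is how large the dimension can really be.

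Two general answers are available. The first compares the empirical norm with the population norm, as in Baraud (2002). Matrix concentration makes this possible when $n\gtrsim D\ln D$ (Rudelson, 1999; Gröchenig, Pötscher and Rauhut, 2007; Tropp, 2012; Cohen, Davenport and Leviatan, 2013). The second reaches $n\gtrsim D$, for Gaussian designs (Verzelen, 2010) or under moment or small-ball conditions on *every linear combination* of the covariates (Srivastava and Vershynin, 2013; Koltchinskii and Mendelson, 2015; Oliveira, 2016; Mourtada, 2022). Mourtada's work is the closest to ours. He identifies the minimax risk of linear regression with Gaussian noise in terms of the expected trace of the inverse Gram matrix, and bounds this trace under a small-ball condition.

Neither approach applies to general circular data when $D$ is proportional to $n$. For a randomly shifted curve, the linear combinations are trigonometric polynomials evaluated at a uniform point. Their kurtosis can be of order $D$, and the smallest eigenvalue of the Gram matrix tends to zero. For this particular design, Nordio, Chiasserini and Viterbo (2007) observed numerically a power law for the small eigenvalues. See also Tucci and Whiting (2014) for $D=n$, and Xu and Shen (2026) for reconstruction risks in trigonometric models.

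We show that the logarithm can nevertheless be removed for *every* strictly stationary circular design whose normalized Fourier coefficients have bounded fourth moments. Small eigenvalues occur, but there are too few of them to change the order of the variance (Theorem 1). We deduce an oracle inequality over dimensions up to a constant multiple of $n$ (Theorem 2). Compared with Brunel and Roche, we weaken the moment assumptions and drop the quantitative lower bound on the eigenvalues of the covariance. We strengthen second-order stationarity to strict stationarity, and we show that this cannot simply be omitted.

Section 2 gives the assumptions and Section 3 the estimators. The main results are in Section 4, and Section 5 discusses their sharpness. Four lemmas are proved in Appendix A.

## 2 Theoretical framework

### 2.1 Properties of the design

Let $X$ be a centred real random function of period one, with $\mathbf E\int_0^1X^2<\infty$. For $j\in\mathbf Z$, put

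$$x_j=\int_0^1X(t)e^{-2\pi\mathrm ijt}dt,\qquad\lambda_j=\mathbf E|x_j|^2,\qquad\xi_j=x_j/\sqrt{\lambda_j}.$$

We suppose that all $\lambda_j$ are positive and make two assumptions.

$(\mathcal H_{\rm Stat})$: *For every $u$, the curve $X(\cdot+u)$ has the same law as $X$.*

$(\mathcal H_4)$: *There is $\kappa\ge1$ such that $\mathbf E|\xi_j|^4\le\kappa$ for all $j$.*

Given $m\ge1$, write $D=D_m=2m+1$ and $Z=(\xi_j)_{|j|\le m}\in\mathbf C^D$. The law $\mathbf P_Z$ of $Z$ is invariant under the rotations

$$R_u=\operatorname{diag}(e^{2\pi\mathrm iju})_{|j|\le m}.$$

A matrix which commutes with all $R_u$ is diagonal. Hence, for an integrable random matrix $A$,

$$R_uAR_u^*\text{ has the law of }A\text{ for all }u\quad\Longrightarrow\quad\mathbf EA\text{ is diagonal}. \tag{2}$$

In particular $\mathbf EZZ^*=I$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\preceq$ for the order on Hermitian matrices. Unless otherwise stated, $c$ and $C$ are positive constants depending only on $\kappa$, which may change from line to line.

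### 2.2 Risk—Prediction error

For a real function $f$ with Fourier coefficients $f_j$, let

$$\|f\|_\Gamma^2=\mathbf E\langle f,X\rangle^2=\sum_j\lambda_j|f_j|^2.$$

The prediction error of an estimator $\hat\beta$ is $\|\hat\beta-\beta\|_\Gamma^2$. We denote by $S_m$ the space of real trigonometric polynomials of degree at most $m$, and by $\beta_m$ the partial Fourier sum of $\beta$. It is the orthogonal projection of $\beta$ on $S_m$ for $\|\cdot\|_\Gamma$.

If $f\in S_m$ has coordinates $\theta=(\sqrt{\lambda_j}f_j)_{|j|\le m}$, then $\langle f,X\rangle=Z^*\theta$ and $\|f\|_\Gamma=|\theta|$.

## 3 Estimation procedure

### 3.1 Least squares on one model

Let $Z_i$ be the vector associated with $X_i$, and define the normalized Gram matrix

$$\Psi_m=\frac1n\sum_{i=1}^nZ_iZ_i^*.$$

Its smallest eigenvalue is $\hat\mu_m$, and $\mathcal N_m(s)$ is the number of its eigenvalues smaller than $s$. We put

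$$s_t=e^{-t}/32,\qquad G_m=\{\hat\mu_m\ge s_{D_m}\}.$$

On $G_m$, the contrast $\sum_i(Y_i-\langle f,X_i\rangle)^2$ has a unique minimizer $\hat\beta_m$ in $S_m$. Its coordinates are $\Psi_m^{-1}n^{-1}\sum_iY_iZ_i$. The estimator itself does not depend on the $\lambda_j$.

### 3.2 Penalized estimator

Small eigenvalues may amplify the part of the signal lying outside the model. To prevent this, we pass the directions that are poorly determined by one subsample to another subsample.

Fix a maximal degree $N_n$. Let $\mathcal M_n$ consist of $N_n$ and the powers $1,2,4,\dots$ below it. Form five disjoint groups of $n'=\lfloor n/5\rfloor$ observations.

The first group provides rough scales. For $|j|\le N_n$, let $16\kappa\hat\lambda_j$ be the $\lceil n'/(8\kappa)\rceil$-th largest value of $|x_j|^2$ in this group. If one of these numbers is zero, set $\tilde\beta=0$. Otherwise put $\|f\|_*^2=\sum_j\hat\lambda_j|f_j|^2$ for $f\in S_{N_n}$.

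Label the other four groups by the residues modulo four. For a given $m$, let $\hat Z=(x_j/\hat\lambda_j^{1/2})_{|j|\le m}$. For $1\le k\le D_m$ and $y\in\mathbf R^n$, define

$$\hat\Psi^{(k)}=\frac1{n'}\sum_{i\in\text{group }k\bmod4}\hat Z_i\hat Z_i^*,\qquad g_k(y)=\frac1{n'}\sum_{i\in\text{group }k\bmod4}y_i\hat Z_i.$$

Let $P_k$ be the spectral projector of $\hat\Psi^{(k)}$ for the interval $[0,s_k)$. Let $T_k$ be the inverse of $\hat\Psi^{(k)}$ on $\ker P_k$, extended by zero on the range of $P_k$. Define the linear map

$$\mathsf A_my=\sum_{k=1}^{D_m}P_1\cdots P_{k-1}T_k\,g_k(y). \tag{3}$$

This use of independent subsamples is akin to the golfing scheme of Gross (2011).

Let $\check\beta_m$ be the function $f$ such that $(\hat\lambda_j^{1/2}f_j)_{|j|\le m}=\mathsf A_m(Y_1,\dots,Y_n)$ and $f_j=0$ for $|j|>m$. All operations preserve conjugate symmetry, so $\check\beta_m\in S_m$. Following the principle of Goldenshluger and Lepski (2011), set

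$$\operatorname{pen}(m)=\sigma^2\left(\|\mathsf A_m\|_F^2+D_m/n\right),$$

$$\operatorname{crit}(m)=\max_{l\in\mathcal M_n,\ l\ge m}\left(\|\check\beta_l-\check\beta_m\|_*-\sqrt{\operatorname{pen}(l)}\right)_++\sqrt{\operatorname{pen}(m)}.$$

The final estimator is $\tilde\beta=\check\beta_{\hat m}$, where $\hat m$ minimizes $\operatorname{crit}$ over $\mathcal M_n$. It uses $\kappa$ and $\sigma^2$, but no other information on the law of the data.

## 4 Main results—Risk bounds

### 4.1 Small eigenvalues and least squares

**Theorem 1.** *Assume $(\mathcal H_{\rm Stat})$ and $(\mathcal H_4)$. There are $c,C>0$, depending only on $\kappa$, such that the following holds whenever $n\ge CD$, where $D=D_m$.*

1. *For every $t\in[1,D]$,*
$$\mathbf E\,\mathcal N_m(e^{-t}/32)\le2D\exp\left(-c\,t\,\frac nD\right). \tag{4}$$
*In particular, $\mathbf P(G_m^c)\le2De^{-cn}$.*

2. *We have*
$$\mathbf E\left[\Psi_m^{-1}\mathbf 1_{G_m}\right]\preceq\left(1+C\sqrt{D/n}\right)I. \tag{5}$$

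The matrix Chernoff inequality gives the bound $De^{-cn/D}$, which does not improve as the level decreases. The gain in (4) is the factor $t$.

It arises as follows. If prediction at some curve is very uncertain, it remains so at a range of shifts of that curve. Averaging over these shifts divides the norm of the relevant matrices by about $t$. Lemma 2 below gives concentration for the averaged matrices, although they depend on the whole sample.

*Proof of Assertion 1.* Fix $t\in[1,D]$ and put

$$M=100\kappa,\quad\ell=1+\ln(1+M),\quad\rho=\lceil256\ell M\rceil,\quad p=\rho D,\quad\delta=e^{-t}.$$

Note that $\ln(1+Me^t)\le\ell t$. Suppose that $n\ge2p$ and let $L=\lfloor n/(2p)\rfloor$, so that $n/4\le Lp\le n/2$. We divide the first $Lp$ observations into $L$ blocks of size $p$, with Gram matrices $\Psi^{[1]},\dots,\Psi^{[L]}$. The remaining observations are kept for Step 4.

**Step 1: truncation.** By $(\mathcal H_4)$,

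$$\mathbf E\left[|\xi_j|^2\mathbf 1_{\{|Z|^2>MD\}}\right]\le\frac{\mathbf E[|\xi_j|^2|Z|^2]}{MD}\le\frac1{100}.$$

Replacing $Z$ by $Z\mathbf 1_{\{|Z|^2\le MD\}}$ decreases $\Psi_m$ and preserves rotation invariance. We make this replacement throughout the proof of Assertion 1.

For $z\in\mathbf C^D$, let $z^\flat$ have coordinates $z_j\mathbf 1_{\{|z_j|^2\le M\}}$. This operation commutes with $R_u$. By (2) and $(\mathcal H_4)$,

$$\tfrac{99}{100}I\preceq\mathbf EZZ^*,\qquad\mathbf EZ^\flat Z^{\flat*}\preceq I,\qquad\mathbf E(Z-Z^\flat)(Z-Z^\flat)^*\preceq\tfrac1{100}I. \tag{6}$$

**Step 2: one block.** We use two lemmas, proved in Appendix A. Let $K_r(u)=\sum_{j\in\mathbf Z}r^{|j|}e^{2\pi\mathrm iju}$ be the Poisson kernel.

**Lemma 1.** *Let $H\succeq0$ and $\tau(z)=\ln(1+z^*Hz)$. For every $z\in\mathbf C^D$ and $0<r<1$,*

$$\tau(z)\le\int_0^1K_r(u)\,\tau(R_uz)\,du+2D\ln(1/r).$$

**Lemma 2.** *Let $Z_1,\dots,Z_p$ be independent with any common law $\mathbf P_Z$. Let $\nu,T,q>0$, and suppose that $\ln(1+|Z_1|^2/\nu)\le T$ almost surely. Let $Q$ be a measurable matrix function with $0\preceq Q(z)\preceq qI$. Define*

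$$\tau_k(z)=\ln\Big(1+z^*\Big(\nu I+\sum_{i\le k}Z_iZ_i^*\Big)^{-1}z\Big),\qquad\Sigma=\sum_{k=0}^{p-1}\int\tau_k(z)Q(z)\,d\mathbf P_Z(z).$$

*Then, for every deterministic Hermitian matrix $H$,*

$$\mathbf E\operatorname{tr}\exp\left(H+\frac{\Sigma}{2Tq}\right)\le\operatorname{tr}\exp\left(H+\frac{\mathbf E\Sigma}{Tq}\right).$$

We apply Lemma 2 to the first block, with $\nu=p\delta$, $T=\ell t$ and

$$Q(z)=\int_0^1K_r(u)(R_uz^\flat)(R_uz^\flat)^*du,\qquad r=e^{-t/(8D)}.$$

We have $\max K_r=\coth(t/(16D))\le1+16D/t\le17D/t$. Parseval's identity gives

$$v^*Q(z)v\le\frac{17D}t\sum_j|v_j|^2|z^\flat_j|^2\le\frac{17MD}t|v|^2.$$

We may thus take $q=17MD/t$, so that $Tq=17\ell MD$.

To bound the mean of $\Sigma$, let $w(z)=\sum_{k<p}\mathbf E\tau_k(z)$. This function is rotation invariant. Moreover, $\tau_k(Z_{k+1})$ is the increase of $\ln\det(\nu I+\sum_{i\le k}Z_iZ_i^*)$ when $Z_{k+1}$ is added. By the arithmetic-geometric mean inequality,

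$$\int w\,d\mathbf P_Z=\mathbf E\ln\det(I+\Psi^{[1]}/\delta)\le D\ln(1+Me^t)\le\ell tD.$$

The matrix $\mathbf E\Sigma=\int wQ\,d\mathbf P_Z$ is diagonal by (2), and the diagonal entries of $Q$ are at most $M$. Therefore

$$\frac{\mathbf E\Sigma}{Tq}\preceq\frac t{17}I. \tag{7}$$

For a lower bound on $\Sigma$, define the random set

$$\mathcal B_1=\{z:\tau_p(z)>t/2\}.$$

Since $2D\ln(1/r)=t/4$, Lemma 1 shows that $\int K_r(u)\tau_p(R_uz)\,du\ge t/4$ on $\mathcal B_1$. We now use $\tau_k\ge\tau_p\ge0$, the invariance of $\mathbf P_Z$ and the symmetry of $K_r$:

$$\begin{aligned}\Sigma\succeq p\int\tau_pQ\,d\mathbf P_Z&=p\int\left(\int_0^1K_r(u)\tau_p(R_uz)\,du\right)z^\flat z^{\flat*}\,d\mathbf P_Z(z)\\&\succeq\frac{pt}4\int_{\mathcal B_1}z^\flat z^{\flat*}\,d\mathbf P_Z(z).\end{aligned} \tag{8}$$

**Step 3: discarding the uncertain curves loses few directions.** Define $\Sigma_l$ and $\mathcal B_l$ in the same way for each block. Let $\mathcal B$ be the set of $z$ belonging to at least $L/2$ of the sets $\mathcal B_l$, and put

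$$V=\int_{\mathcal B}z^\flat z^{\flat*}\,d\mathbf P_Z(z)\preceq I.$$

By (8) and the choice of $\rho$,

$$\frac1{2Tq}\sum_{l=1}^L\Sigma_l\succeq\frac{Lpt}{16Tq}V\succeq\frac{16Lt}{17}V.$$

Applying Lemma 2 and (7) successively to the independent blocks yields

$$\mathbf E\operatorname{tr}\exp\left(\frac{16Lt}{17}V\right)\le De^{Lt/17}.$$

Let $\Pi$ be the spectral projector of $V$ for $(1/8,\infty)$. Each corresponding eigenvalue contributes at least $e^{2Lt/17}$ to the trace, so

$$\mathbf E\operatorname{rank}\Pi\le De^{-Lt/17}. \tag{9}$$

We have $zz^*\preceq2z^\flat z^{\flat*}+2(z-z^\flat)(z-z^\flat)^*$ and $V\preceq I/8+\Pi$. It follows from (6) that

$$\int_{\mathcal B^c}zz^*\,d\mathbf P_Z(z)+2\Pi\succeq\frac{97}{100}I-2V+2\Pi\succeq\frac12I. \tag{10}$$

**Step 4: the remaining observations.** Condition on the $L$ blocks and set

$$\Psi'=\frac1L\sum_l\Psi^{[l]},\qquad B=\delta(\Psi'+\delta I)^{-1}\preceq I.$$

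Let $z\notin\mathcal B$. The set $F$ of blocks $l$ for which $z\notin\mathcal B_l$ has more than $L/2$ elements. For $l\in F$ we have $z^*(\Psi^{[l]}+\delta I)^{-1}z\le pe^{t/2}$. Also,

$$\Psi'+\delta I\succeq\frac1{2|F|}\sum_{l\in F}(\Psi^{[l]}+\delta I).$$

By convexity of matrix inversion,

$$z^*Bz\le2pe^{-t/2}\qquad(z\notin\mathcal B). \tag{11}$$

Define

$$\Psi''=\frac1{n-Lp}\sum_{i>Lp}Z_iZ_i^*\mathbf 1_{\{Z_i\notin\mathcal B\}},\qquad W=I-B+B^{1/2}(\Psi''+2\Pi)B^{1/2}.$$

By (10), the conditional mean of $W$ is at least $I-B/2\succeq I/2$. Conditionally, $W$ is a fixed positive semidefinite matrix plus a sum of independent positive semidefinite matrices. By (11) and $n-Lp\ge Lp$, the norms of the latter are at most $\eta=2e^{-t/2}/L$.

We apply Lemma 3 of Appendix A to these summands divided by $\eta$. It gives $\mathbf E\operatorname{tr}e^{-W/\eta}\le De^{-1/(4\eta)}$. The number $N_W$ of eigenvalues of $W$ below $1/8$ therefore satisfies

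$$\mathbf EN_W\le De^{-1/(8\eta)}=D\exp(-Le^{t/2}/16)\le De^{-Lt/17}. \tag{12}$$

There is a subspace of codimension at most $N_W+\operatorname{rank}\Pi$ on which $\Pi v=0$ and $B^{-1/2}v$ is orthogonal to these $N_W$ eigenvectors. Since $B^{-1}-I=\Psi'/\delta$, every $v$ in this subspace satisfies

$$v^*(\Psi'/\delta+\Psi'')v=(B^{-1/2}v)^*W(B^{-1/2}v)\ge|v|^2/8.$$

Finally, $\Psi_m\succeq(\Psi'+\Psi'')/4\succeq\delta(\Psi'/\delta+\Psi'')/4$. The min-max principle gives

$$\mathcal N_m(\delta/32)\le N_W+\operatorname{rank}\Pi.$$

Together with (9), (12) and $L\ge n/(4\rho D)$, this proves (4) with $c=1/(68\rho)$.

*Proof of Assertion 2.* We return to the untruncated vectors and write $s=s_D$. Let $\mu_1,\dots,\mu_D$ be the eigenvalues of $\Psi_m$. For $1\le\gamma\le cn/(2D)$, integration of (4) gives

$$\mathbf E\sum_{j=1}^D(\mu_j\vee s)^{-\gamma}\le(32e)^\gamma D+2D\,32^\gamma\int_1^\infty\gamma e^{-\gamma t}dt\le2\cdot87^\gamma D. \tag{13}$$

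It remains to pass from a trace bound to a matrix bound. Put $k=\lceil\sqrt{nD}\rceil$, and let $\Psi^\circ$ be the Gram matrix of the first $k$ observations. If $n/D$ is large enough, then $k\le n/2$ and (13) applies to $\Psi^\circ$ with $\gamma=1$. By (2), the matrix

$$H_0=k^{-1}\mathbf E(\Psi^\circ+sI)^{-1}$$

is diagonal, and $\operatorname{tr}H_0\le174D/k$.

For any matrix $A$ with $D$ rows, the map $H\mapsto(H^{-1}+AA^*)^{-1}$ is concave on positive definite matrices, because

$$v^*(H^{-1}+AA^*)^{-1}v=\min_y\left\{(v-Ay)^*H(v-Ay)+|y|^2\right\}.$$

Jensen's inequality, conditionally on the last $n-k$ observations, gives

$$\mathbf E(n\Psi_m+ksI)^{-1}\preceq\mathbf EH_{n-k},\qquad H_i=\Big(H_0^{-1}+\sum_{l=k+1}^{k+i}Z_lZ_l^*\Big)^{-1}.$$

Since $H_i\preceq H_0$, the Sherman–Morrison formula yields, with $Z=Z_{k+i+1}$,

$$H_{i+1}\preceq H_i-H_i\frac{ZZ^*}{1+Z^*H_0Z}H_i.$$

The expectation of the middle fraction is diagonal by (2). By the Cauchy–Schwarz inequality and $(\mathcal H_4)$, its $j$-th diagonal entry is at least

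$$\frac1{\mathbf E[|\xi_j|^2(1+Z^*H_0Z)]}\ge a:=\frac1{1+174\kappa D/k}.$$

For a unit vector $v$, the positive numbers $h_i=\mathbf E\,v^*H_iv$ thus satisfy $h_{i+1}\le h_i-ah_i^2$. Hence $h_{i+1}^{-1}\ge h_i^{-1}+a$, and

$$\mathbf E(n\Psi_m+ksI)^{-1}\preceq\frac{1+174\kappa D/k}{n-k}I. \tag{14}$$

On $G_m$ we have $n\Psi_m+ksI\preceq(n+k)\Psi_m$, which proves (5). □

For later use, (14) also shows that, when $n/D$ is large enough,

$$\mathbf E(\Psi_m+s_DI)^{-1}\preceq2I. \tag{15}$$

**Corollary 1.** *Assume $(\mathcal H_{\rm Stat})$, $(\mathcal H_4)$ and $n\ge CD$, where $D=D_m$. For every $\beta\in\mathbf L^2([0,1])$ and every noise of finite variance,*

$$\mathbf E\left[\|\hat\beta_m-\beta\|_\Gamma^2\mathbf 1_{G_m}\right]\le\left(1+C\sqrt{\frac Dn}\right)\frac{\sigma^2D}n+CD^{CD/n}\|\beta-\beta_m\|_\Gamma^2.$$

*Proof.* Put $r_i=\langle\beta-\beta_m,X_i\rangle$. On $G_m$, the risk conditional on the curves is at most

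$$\|\beta-\beta_m\|_\Gamma^2+\frac{\sigma^2}n\operatorname{tr}\Psi_m^{-1}+\frac1{n\hat\mu_m}\sum_ir_i^2.$$

The second term is bounded by (5). For the third, let $\hat\mu^{(i)}$ be the smallest Gram eigenvalue of the sample without observation $i$. It is independent of $r_i$, and $\hat\mu_m\ge(\hat\mu^{(i)}\vee s_D)/2$ on $G_m$. Inequality (13) with the largest admissible $\gamma$ gives $\mathbf E(\hat\mu^{(i)}\vee s_D)^{-1}\le CD^{CD/n}$. Since $\mathbf Er_i^2=\|\beta-\beta_m\|_\Gamma^2$, the result follows. □

**Remark 1.** Theorem 1 also holds for strictly stationary fields on a $d$-dimensional torus which satisfy $(\mathcal H_4)$, with frequencies in a box of side lengths $D^{(1)},\dots,D^{(d)}$. The constants do not depend on $d$. Indeed, $j\mapsto j_1+D^{(1)}j_2+D^{(1)}D^{(2)}j_3+\cdots$ maps the box bijectively onto consecutive integers. Translations by $(u,D^{(1)}u,D^{(1)}D^{(2)}u,\dots)$ then play the role of $R_u$.

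### 4.2 Oracle inequality

The estimator of Section 3.2 removes the factor $D^{CD/n}$ from the bias and selects the dimension.

**Theorem 2.** *Assume $(\mathcal H_{\rm Stat})$, $(\mathcal H_4)$ and $\mathbf E\varepsilon^6\le\kappa_\varepsilon\sigma^6$. There is $c_0>0$, depending only on $\kappa$, with the following property. If $D_{N_n}\le c_0n$, there is an event $\bar G$, depending only on the curves, such that $\mathbf P(\bar G^c)\le Ce^{-cn}$ and, for every $\beta\in\mathbf L^2([0,1])$,*

$$\mathbf E\left[\|\tilde\beta-\beta\|_\Gamma^2\mathbf 1_{\bar G}\right]\le C'\min_{1\le m\le N_n}\left(\inf_{f\in S_m}\|\beta-f\|_\Gamma^2+\frac{\sigma^2D_m}n\right). \tag{16}$$

*The constant $C'$ depends only on $\kappa$ and $\kappa_\varepsilon$.*

**Remark 2.** An exceptional event is unavoidable in a bound that is uniform in $\beta$. The assumptions allow $X=0$ with probability $1/2$, in which case all curves vanish with probability $2^{-n}$. We do not know whether (16) holds for ordinary penalized least squares.

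*Proof.* The Paley–Zygmund and Markov inequalities give

$$\mathbf P(|\xi_j|^2>1/2)\ge\frac1{4\kappa},\qquad\mathbf P(|\xi_j|^2>16\kappa)\le\frac1{16\kappa}.$$

By Hoeffding's inequality and a union bound, with probability at least $1-Ce^{-cn}$,

$$\lambda_j/(32\kappa)\le\hat\lambda_j\le\lambda_j\qquad(|j|\le N_n). \tag{17}$$

Under (17), $\|f\|_*\le\|f\|_\Gamma\le\sqrt{32\kappa}\,\|f\|_*$ on $S_{N_n}$.

Let $\bar G$ be the event that (17) holds and that $G_m$ holds in each of the other four groups, for every $m\in\mathcal M_n$. Theorem 1 gives $\mathbf P(\bar G^c)\le Ce^{-cn}$. From now on, we condition on curves of the first group satisfying (17).

Write $\boldsymbol\varepsilon=(\varepsilon_i)_i$ and $\mathbf r_m=(\langle\beta-\beta_m,X_i\rangle)_i$. Since $T_k\hat\Psi^{(k)}=I-P_k$,

$$\sum_{k=1}^{D_m}P_1\cdots P_{k-1}T_k\hat\Psi^{(k)}=I-P_1\cdots P_{D_m}.$$

Replacing $\lambda_j$ by $\hat\lambda_j\le\lambda_j$ does not decrease the smallest eigenvalue of a Gram matrix, so $P_{D_m}=0$ on $\bar G$. On this event, therefore,

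$$\|\check\beta_m-\beta_m\|_*=|\mathsf A_m(\mathbf r_m+\boldsymbol\varepsilon)|. \tag{18}$$

Lemma 4 of Appendix A gives, for each $m\in\mathcal M_n$,

$$\mathbf E|\mathsf A_m\mathbf r_m|^2\le C\frac{D_m}n\|\beta-\beta_m\|_\Gamma^2,\qquad\mathbf E|\mathsf A_m\boldsymbol\varepsilon|^2\le\mathbf E\operatorname{pen}(m)\le C\frac{\sigma^2D_m}n, \tag{19}$$

$$\mathbf E\left(|\mathsf A_m\boldsymbol\varepsilon|^2-\operatorname{pen}(m)\right)_+\le C'\frac{\sigma^2}nD_m^{-1/4}. \tag{20}$$

Fix $m\in\mathcal M_n$. By the definition of the criterion,

$$\|\tilde\beta-\check\beta_m\|_*\le\operatorname{crit}(\hat m)+\operatorname{crit}(m)\le2\operatorname{crit}(m).$$

On $\bar G$, (18) and the triangle inequality give

$$\operatorname{crit}(m)\le\sqrt{\operatorname{pen}(m)}+|\mathsf A_m\boldsymbol\varepsilon|+\|\beta-\beta_m\|_\Gamma+2\max_{l\ge m}|\mathsf A_l\mathbf r_l|+\max_{l\ge m}\left(|\mathsf A_l\boldsymbol\varepsilon|-\sqrt{\operatorname{pen}(l)}\right)_+,$$

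where $l$ ranges over $\mathcal M_n$. We square this inequality, replace the maxima by sums and use $(x-y)_+^2\le(x^2-y^2)_+$ for $x,y\ge0$. The sums $\sum_lD_l/n$ and $\sum_lD_l^{-1/4}$ are bounded, so (19) and (20) yield

$$\mathbf E\left[\operatorname{crit}(m)^2\mathbf 1_{\bar G}\right]\le C'\left(\|\beta-\beta_m\|_\Gamma^2+\sigma^2D_m/n\right).$$

By (18) and (19), the same bound holds for $\mathbf E[\|\check\beta_m-\beta\|_\Gamma^2\mathbf 1_{\bar G}]$. This proves (16) with the minimum taken over $\mathcal M_n$. For every $m\le N_n$, the set $\mathcal M_n$ meets $[m,2m]$, which completes the proof. □

### 4.3 Rates over Sobolev spaces

The large models matter when the noise is small compared with the signal.

**Corollary 2.** *Under the assumptions of Theorem 2, take the largest admissible $N_n$. Suppose that $\lambda_j\le A(1+|j|)^{-2a}$ and $\sum_j(1+|j|)^{2k}|b_j|^2\le A$, where $a,k>0$ and the $b_j$ are the Fourier coefficients of $\beta$. Then, uniformly in $0\le\sigma^2\le n$,*

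$$\mathbf E\left[\|\tilde\beta-\beta\|_\Gamma^2\mathbf 1_{\bar G}\right]\le C''\left\{\left(\frac{\sigma^2}n\right)^{\frac{2a+2k}{2a+2k+1}}+n^{-2a-2k}\right\},$$

*where $C''$ depends only on $\kappa,\kappa_\varepsilon,A,a,k$.*

*Proof.* We have $\|\beta-\beta_m\|_\Gamma^2\le A^2m^{-2a-2k}$. In (16), take the smaller of $N_n$ and $\lceil(n/\sigma^2)^{1/(2a+2k+1)}\rceil$. □

With dimensions restricted to $n/\ln n$, the last term would be $(\ln n/n)^{2a+2k}$.

## 5 Sharpness of the results

In the first two examples the $\lambda_j=\lambda_{-j}$ are arbitrary, positive and summable. We specify $\xi_j$ for $|j|\le m$. For $j>m$, we take independent uniform variables on the unit circle, independent of the lower frequencies. In all cases $\xi_{-j}=\bar\xi_j$. We denote by $\zeta$ an independent random sign.

### 5.1 Second-order stationarity is not enough

Let $U$ be uniform on $\{0,1/D,\dots,(D-1)/D\}$, and put $\xi_j=\zeta e^{2\pi\mathrm ijU}$ for $|j|\le m$. The $\xi_j$ are centred, uncorrelated and of modulus one. Thus $X$ is second-order stationary, and it satisfies both $(\mathcal H_4)$ and the moment assumption of Brunel and Roche.

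Up to sign, $Z$ takes $D$ orthogonal values. The matrix $\Psi_m$ is invertible only if all of them are drawn. By the coupon collector theorem, for fixed $\epsilon>0$ and $n\le(1-\epsilon)D\ln D$, it is singular with probability tending to one.

No estimator then satisfies (16) with $N_n\ge m$. Indeed, let $\bar G$ be an event depending on the curves, of probability at least $1/2$. For large $D$, some value $z$ of $Z$, together with $-z$, is absent from the sample on a part of $\bar G$ of positive probability. There, the slopes with coordinates $\pm hz$ produce the same data. The larger of their two risks tends to infinity with $h$, while the right-hand side of (16) stays bounded.

### 5.2 Some moment condition is needed

Choose $J$ uniformly in $\{1,\dots,m\}$ and $U$ uniformly in $[0,1]$. Put $\xi_0=\zeta$ and $\xi_j=\sqrt m\,e^{2\pi\mathrm iU}\mathbf 1_{\{J=j\}}$ for $1\le j\le m$. This process is strictly stationary, with $\mathbf E|\xi_j|^4=m$ at these frequencies. Its Gram matrix is singular until every value of $J$ has been drawn, which takes about $m\ln m$ observations.

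### 5.3 The exponent has the right order

Let $X=\zeta\psi(\cdot-U)$, where $U$ is uniform on $[0,1]$ and $\psi$ has no vanishing Fourier coefficient. Both assumptions hold, with $\kappa=1$, and

$$\hat\mu_m=\min_{f\in S_m\setminus\{0\}}\frac{n^{-1}\sum_if(U_i)^2}{\int_0^1f^2}.$$

**Proposition 1.** *For this design, suppose that $n\to\infty$ and $n/D_m\to\varrho$, where $\varrho$ is a sufficiently large constant. With probability tending to one,*

$$n^{-C/\varrho}\le\hat\mu_m\le n^{-1/(6\varrho)}.$$

*Proof.* The lower bound follows from (4) with $t=2\ln D/(c\varrho)$.

For the upper bound, put $h=\ln n/(4n)$. The largest spacing of the $U_i$ is equivalent to $\ln n/n$ in probability. So, with probability tending to one, some point $x$ of the circle is at distance at least $h$ from all $U_i$. By a binomial tail bound, we may also suppose that each arc of length $h$ contains at most $C\ln n$ of them.

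Let $j=\lfloor\ln n/(10\varrho)\rfloor$, $k=\lfloor m/j\rfloor$ and

$$f(y)=\left(\frac{\sin((2k+1)\pi y)}{(2k+1)\sin\pi y}\right)^j\in S_m.$$

Since $2(2k+1)h\to5$, we have $|f(y)|\le(h/(e|y|))^j$ for $|y|\le1/2$ and large $n$. Summing over arcs of length $h$ gives $\sum_if(U_i-x)^2\le Ce^{-2j}\ln n$. On the other hand, $1=f(0)^2\le D\int f^2$. Hence $\hat\mu_m\le Cn^{-1/(5\varrho)}\ln n$, which implies the claim. □

Thus the factor $n/D$ in (4) is optimal up to a constant. The example also shows that, in the range covered by Theorems 1 and 2, the empirical and population norms need not be equivalent with fixed constants.

## A Technical lemmas and proofs

*Proof of Lemma 1.* This is a classical estimate of Bernstein–Walsh type. The function $u\mapsto1+(R_uz)^*H(R_uz)$ is a positive trigonometric polynomial of degree less than $D$. By the Fejér–Riesz theorem it equals $|\phi(e^{2\pi\mathrm iu})|^2$, where $\phi$ is a polynomial of degree less than $D$ with no zero in the closed unit disc. Since $\ln|\phi|$ is harmonic there,

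$$\int_0^1K_r(u)\tau(R_uz)\,du=\ln|\phi(r)|^2.$$

Every zero $\omega$ of $\phi$ satisfies

$$|r-\omega|^2-r^2|1-\omega|^2=(1-r)\left((1+r)|\omega|^2-2r\operatorname{Re}\omega\right)\ge0.$$

Hence $|\phi(1)|\le r^{-D}|\phi(r)|$. As $\tau(z)=\ln|\phi(1)|^2$, the lemma follows. □

The next lemma is a form of the matrix supermartingale inequality of Tropp (2011).

**Lemma 3.** *Let $(\Xi_k)$ be a finite adapted sequence of matrices with $0\preceq\Xi_k\preceq I$, and let $\mathbf E_k$ denote conditional expectation at time $k$. For every deterministic Hermitian $H$,*

$$\mathbf E\operatorname{tr}\exp\Big(H+\sum_k\big(\tfrac12\mathbf E_{k-1}\Xi_k-\Xi_k\big)\Big)\le\operatorname{tr}e^H.$$

*In particular, if the $\Xi_k$ are independent and $W=W_0+\sum_k\Xi_k$ with deterministic $W_0\succeq0$, then $\mathbf E\operatorname{tr}e^{-W}\le\operatorname{tr}e^{-\mathbf EW/2}$.*

*Proof.* Lieb (1973, Theorem 6) proved that $A\mapsto\operatorname{tr}\exp(H'+\ln A)$ is concave on positive definite matrices, for every Hermitian $H'$. If $H'$ is known at time $k-1$, Jensen's inequality gives

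$$\mathbf E_{k-1}\operatorname{tr}\exp(H'-\Xi_k)\le\operatorname{tr}\exp\left(H'+\ln\mathbf E_{k-1}e^{-\Xi_k}\right)\le\operatorname{tr}\exp\left(H'-\tfrac12\mathbf E_{k-1}\Xi_k\right).$$

The second inequality uses $\ln A\preceq A-I$, the bound $e^{-x}\le1-x/2$ on $[0,1]$, and the monotonicity of the trace exponential. Iteration proves the first claim. For the second, take $H=-W_0-\frac12\sum_k\mathbf E\Xi_k\preceq-\mathbf EW/2$. □

*Proof of Lemma 2.* The proof combines Lemma 3 with the telescoping of log-determinants, a device familiar from sequential regression (Lai and Wei, 1982). A scalar argument in which monotonicity bounds a martingale variance appears in Aldous (2016).

Write $[k]=\{1,\dots,k\}$. For $F\subset[p]$, set

$$A_F=\nu I+\sum_{i\in F}Z_iZ_i^*,\qquad\tau_F(z)=\ln(1+z^*A_F^{-1}z),\qquad\Phi_F=\int\tau_FQ\,d\mathbf P_Z.$$

Both $\tau_F$ and $\Phi_F$ are nonnegative and decrease as $F$ grows. We have $\Sigma=\sum_{l<p}\Phi_{[l]}$.

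Let $\mathbf E_k$ denote expectation given $Z_1,\dots,Z_k$. For $1\le k<p$, define the influence of the $k$-th observation,

$$\Theta_k=\mathbf E_k\sum_{l=k}^{p-1}\left(\Phi_{[l]\setminus\{k\}}-\Phi_{[l]}\right)\succeq0.$$

The matrices $\Phi_{[l]\setminus\{k\}}$ do not involve $Z_k$. Hence $\mathbf E_k\Sigma-\mathbf E_{k-1}\Sigma=\mathbf E_{k-1}\Theta_k-\Theta_k$, and

$$\Sigma-\mathbf E\Sigma=\sum_{k=1}^{p-1}(\mathbf E_{k-1}\Theta_k-\Theta_k). \tag{21}$$

*Control of the conditional means.* Since the observations are identically distributed, $\mathbf E_{k-1}\Phi_{[l]\setminus\{k\}}=\mathbf E_{k-1}\Phi_{[l-1]}$ for $l\ge k$. The sum defining $\mathbf E_{k-1}\Theta_k$ telescopes to $\Phi_{[k-1]}-\mathbf E_{k-1}\Phi_{[p-1]}$. Therefore

$$\sum_k\mathbf E_{k-1}\Theta_k\preceq\Sigma. \tag{22}$$

*Control of the increments.* The vector $Z_{l+1}$ is independent of the previous ones and $Q\preceq qI$, so

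$$\|\Theta_k\|\le q\,\mathbf E_k\sum_{l=k}^{p-1}\left(\tau_{[l]\setminus\{k\}}(Z_{l+1})-\tau_{[l]}(Z_{l+1})\right).$$

For $i\notin F$ we have $\tau_F(Z_i)=\ln\det A_{F\cup\{i\}}-\ln\det A_F$. The last sum thus equals

$$\ln\frac{\det A_{[p]\setminus\{k\}}}{\det A_{[k-1]}}-\ln\frac{\det A_{[p]}}{\det A_{[k]}}=\tau_{[k-1]}(Z_k)-\tau_{[p]\setminus\{k\}}(Z_k)\le T.$$

Consequently $\Xi_k=\Theta_k/(Tq)$ satisfies $0\preceq\Xi_k\preceq I$. By (21) and (22),

$$\sum_k\left(\tfrac12\mathbf E_{k-1}\Xi_k-\Xi_k\right)=\frac{\Sigma-\mathbf E\Sigma}{Tq}-\frac12\sum_k\mathbf E_{k-1}\Xi_k\succeq\frac{\Sigma}{2Tq}-\frac{\mathbf E\Sigma}{Tq}.$$

Lemma 3, with $H+\mathbf E\Sigma/(Tq)$ in place of $H$, concludes the proof. □

**Lemma 4.** *Under the assumptions of Theorem 2, conditionally on curves of the first group satisfying (17), inequalities (19) and (20) hold.*

*Proof.* Write $D=D_m$. We have $\hat Z=\Delta Z$, where $\Delta$ is diagonal and $I\preceq\Delta^2\preceq32\kappa I$. If $\Psi$ is the normalized Gram matrix of group $k\bmod4$, then

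$$\hat\Psi^{(k)}+32\kappa s_DI\succeq\Delta(\Psi+s_DI)\Delta.$$

For $k\le D$, inequality (15) gives

$$\mathbf EP_k\preceq(s_k+32\kappa s_D)\,\mathbf E\big(\hat\Psi^{(k)}+32\kappa s_DI\big)^{-1}\preceq66\kappa s_kI.$$

Let $y$ be either $\mathbf r_m$ or $\boldsymbol\varepsilon$. For $k\ge4$, the objects $P_{k-3}$, $P_{k-2}$, $P_{k-1}$ and $T_kg_k(y)$ come from four different groups and are independent. The earlier projectors are contractions, and $\|T_k\|\le s_k^{-1}$. Hence

$$\mathbf E|P_1\cdots P_{k-1}T_kg_k(y)|^2\le C\frac{s_{k-3}s_{k-2}s_{k-1}}{s_k^2}\mathbf E|g_k(y)|^2\le Ce^{-k}\mathbf E|g_1(y)|^2.$$

The final bound is immediate for $k\le3$. Minkowski's inequality in (3) gives

$$\mathbf E|\mathsf A_my|^2\le C\,\mathbf E|g_1(y)|^2\le\frac Cn\mathbf E\left[|Z_i|^2y_i^2\right],$$

where $i$ is any index in the four groups, because the vectors $y_iZ_i$ are independent and centred.

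For the noise, the last expectation is $\sigma^2D$. For $\mathbf r_m$, stationarity gives $\mathbf E[|\xi_j|^2\xi_l\bar\xi_{l'}]=0$ when $l\ne l'$. Let $b_l$ be the Fourier coefficients of $\beta$. Considering finite sums and then using Fatou's lemma, we obtain

$$\mathbf E\left[|\xi_j|^2\langle\beta-\beta_m,X\rangle^2\right]\le\sum_{|l|>m}\lambda_l|b_l|^2\,\mathbf E|\xi_j|^2|\xi_l|^2\le\kappa\|\beta-\beta_m\|_\Gamma^2.$$

Since $\mathbf E\operatorname{pen}(m)=\mathbf E|\mathsf A_m\boldsymbol\varepsilon|^2+\sigma^2D/n$, this proves (19).

For (20) we may suppose $\sigma>0$. Let $\mu_*$ be the smallest eigenvalue among the normalized Gram matrices of the four groups. The map $y\mapsto T_kg_k(y)$ has norm at most $(n's_k)^{-1/2}$. For $k\ge2$, the $k$-th term of (3) vanishes unless $P_{k-1}\ne0$, which requires $s_{k-1}>\mu_*$. Summing a geometric series gives

$$n\|\mathsf A_m\|^2\le C\left(1+(\mu_*\vee s_D)^{-1}\right).$$

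If $c_0$ is small enough, (13) applies to each group with $\gamma=12$. By Hölder's inequality,

$$\mathbf E\left(n\|\mathsf A_m\|^2\right)^3\le CD^{1/4}.$$

Whittle (1960, Theorem 2) proved that, for i.i.d. centred $\varepsilon_i$ and a real matrix $H$,

$$\mathbf E\left|\boldsymbol\varepsilon^\top H\boldsymbol\varepsilon-\sigma^2\operatorname{tr}H\right|^3\le C\,\mathbf E\varepsilon^6\,\|H\|_F^3,$$

with a numerical constant $C$. We apply this conditionally on the curves to $H=\oper{Re}(\mathsf A_m^*\mathsf A_m)$, for which $\operatorname{tr}H=\|\mathsf A_m\|_F^2$ and $\|H\|_F\le\sqrt D\,\|\mathsf A_m\|^2$. Using $(x-h)_+\le|x|^3/h^2$ with $h=\sigma^2D/n$, we get

$$\mathbf E\left(|\mathsf A_m\boldsymbol\varepsilon|^2-\operatorname{pen}(m)\right)_+\le C\kappa_\varepsilon\frac{\sigma^6D^{3/2}D^{1/4}n^{-3}}{\sigma^4D^2n^{-2}}=C\kappa_\varepsilon\frac{\sigma^2}nD^{-1/4}.\qquad\square$$
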